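\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RSVD}{\textup{\textsf{RSVD}}}

\title{A volume proof of the randomized SVD bound\\ for top-eigenvector approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized SVD is a standard way to find a vector with large Rayleigh quotient in a few passes over a matrix.
\citet{tzeng2022} proved that, on an $n\times n$ positive semidefinite matrix, $q$ iterations from $d$ Gaussian vectors attain a fraction $(\Omega(d/n))^{1/(2q+1)}$ of the top eigenvalue with probability $1-e^{-\Omega(d)}$.
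We give a short, self-contained proof of this theorem, with explicit constants.
It rests on two facts: a convex function lies above its tangents, and doubling $d$ coordinates multiplies volume by $2^d$.
It uses no singular-value estimate, concentration inequality or moment generating function.
The same volume comparison also yields the matching upper bound and the improved guarantee for decaying spectra.
\end{abstract}

\section{INTRODUCTION}

Many spectral algorithms need only a vector whose Rayleigh quotient is comparable to the top eigenvalue, and on large inputs they can afford to read the matrix only a few times.
For a symmetric $n\times n$ matrix $A$ with top eigenvalue $\lambda_1>0$, the quality of a nonzero vector $\hat u$ is then measured by
\[
R(\hat u)=\frac{\hat u^TA\hat u}{\lambda_1\,\hat u^T\hat u}.
\]

The main theorem of \citet[Theorem~1]{tzeng2022} bounds this ratio for the randomized SVD method (\RSVD) of \citet{halko2011}, for every number $q$ of iterations and every block size $d$.
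Its proof reduces the problem to the length of a random projection, and estimates that length with two theorems from random matrix theory.

In this paper we prove the theorem from first principles.
We show that, for every positive semidefinite $A$, the output of \RSVD{} satisfies
\[
R(\hat u)\ge\Big(\frac{d}{3n}\Big)^{\frac1{2q+1}}
\]
with probability at least $1-e^{-d/6}$ (Theorem~\ref{thm:main}).

The simplification comes from one geometric observation.
Stretch space by a factor of two along a $d$-dimensional subspace.
Every volume grows by the factor $2^d$, yet the points of the unit ball that are nearly orthogonal to the subspace stay inside a ball whose volume is larger by at most $e^{d/2}$.
Such points must therefore be exponentially rare (Lemma~\ref{lem:stretch}).

The complete argument consists of Lemma~\ref{lem:stretch}, inequality~\eqref{eq:ritz} and the few lines that prove Theorem~\ref{thm:main}.
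As a supplement, we use the same idea to reprove the other two results of \citet{tzeng2022} on \RSVD{} for positive semidefinite matrices: tightness (Theorem~\ref{thm:tight}) and the bound under power-law decay (Theorem~\ref{thm:decay}).

\section{RELATED WORK}

We discuss only the work closest to our argument; \citet{martinsson2020} survey the area.

\citet{oleary1979} showed that the power method can produce a good Rayleigh quotient even when the top eigenvalue is poorly separated.
Guarantees of the form $1-\mathcal O(\ln n/q)$ were obtained by \citet{kw1992} for one random starting vector and by \citet{musco2015} for a random block.
\citet{tropp2021} analyzed block Krylov methods by selecting one vector from the starting block and applying the Laplace transform method to its coordinates.
We borrow this choice of vector, which \citet{tzeng2022} also use, for Theorem~\ref{thm:decay} only.

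The reduction from $R(\hat u)$ to a projection length, inequality~\eqref{eq:key} below, is due to \citet{tzeng2022}, and we keep it.
They prove it by a chain of Cauchy--Schwarz inequalities and again by H\"older's inequality.
A concise form of the H\"older step appears in the power-method analysis of \citet[Proposition~3]{hajlasz2026}.
Our tangent-line derivation is a variant of the same convexity argument.

Most of the work lies in bounding the projection length, and here our proof departs from the earlier ones.
\citet{tzeng2022}, following \citet{hardt2014}, compare it with a ratio of singular values.
They then take a union bound over a largest-singular-value estimate, proved with nets \citep[Theorem~4.4.5]{vershynin2018}, and the smallest-singular-value theorem of \citet{rv2009}.
One can shorten this by importing a proof of the Johnson--Lindenstrauss lemma.
\citet{frankl1988} estimate a beta integral.
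\citet[Lemma~2.2]{dg2003}, whose argument is the simplest earlier one we know, write the squared length as a ratio of sums of squared Gaussians, apply Markov's inequality to an exponential, factor the expectation by independence, evaluate the Gaussian moment generating function, and optimize a parameter.
We replace these steps by one application of a linear map.

Two ideas behind Lemma~\ref{lem:stretch} are classical.
Exchanging a random subspace for a random vector goes back to \citet{jl1984}.
Bounding the measure of a spherical set by enclosing its cone in a body of known volume is the method of \citet[Lemma~2.2]{ball1997} and \citet{tkocz2012} for caps.
The tail estimate itself is not new either, as it follows from that of \citet{dg2003}.
Our contribution is its proof by stretching, which we have not seen elsewhere, and the resulting analysis of \RSVD.

\section{PRELIMINARIES}

Throughout, $q\ge1$ and $1\le d\le n$ are integers, $\|\cdot\|$ is the Euclidean norm, and $\vol$ is Lebesgue measure.
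The input $A\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite (p.s.d.), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, where $\lambda_1>0$, and orthonormal eigenvectors $u_1,\dots,u_n$.
We put $\alpha_i=\lambda_i/\lambda_1$.

The matrix $S\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries, and $P$ is the orthogonal projector onto $\range(S)$.
The main theorem needs just two properties of this subspace: it has dimension $d$ almost surely, and its distribution is invariant under orthogonal maps of $\mathbb R^n$.

\begin{lemma}\label{lem:stretch}
For every fixed unit vector $v\in\mathbb R^n$,
\[
\mathbb P\Big[\|Pv\|^2\le\frac d{3n}\Big]\le\Big(\frac{\sqrt e}{2}\Big)^{d}.
\]
\end{lemma}

\begin{proof}
Call this probability $p$. Let $\mathcal B$ be the closed unit ball of $\mathbb R^n$, and let
\[
\mathcal K=\Big\{z\in\mathcal B:\ \|Pz\|^2\le\frac d{3n}\|z\|^2\Big\}.
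\]
By orthogonal invariance, each nonzero $z\in\mathcal B$ lies in $\mathcal K$ with probability $p$.
Integrating over $z$ gives $\mathbb E[\vol\mathcal K]=p\vol\mathcal B$.

Now fix $S$ of rank $d$.
The map $I+P$ doubles $d$ orthogonal directions and fixes the other $n-d$, so it multiplies volume by $2^d$.
It sends $\mathcal K$ into the ball of radius $\sqrt{1+d/n}$, because
\[
\|z+Pz\|^2=\|z\|^2+3\|Pz\|^2\le1+\frac dn\qquad\text{for }z\in\mathcal K.
\]
Hence $2^d\vol\mathcal K\le(1+d/n)^{n/2}\vol\mathcal B\le e^{d/2}\vol\mathcal B$.
Taking expectations gives $2^dp\le e^{d/2}$.
\end{proof}

\section{RANDOMIZED SVD}

Algorithm~\ref{alg:rsvd} is the version of \RSVD{} studied by \citet{tzeng2022}.

\begin{algorithm}[h]
draw $S\sim\mathcal N(0,1)^{n\times d}$ and compute $Y=A^qS$\;
compute a matrix $Q$ whose columns are an orthonormal basis of $\range(Y)$\;
compute a unit top eigenvector $a$ of $Q^TAQ$\;
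return $\hat u=Qa$\;
\caption{$\RSVD(A,q,d)$}\label{alg:rsvd}
\end{algorithm}

\subsection{Analysis of \RSVD}

By construction, $\hat u$ maximizes $R$ over the nonzero vectors of $\range(A^qS)$.
Write $r=R(\hat u)$.
For every $x\in\range(S)$, the vector $y=A^qx$ therefore satisfies $r\,y^Ty-\lambda_1^{-1}y^TAy\ge0$.
In the coordinates $x_i=\langle x,u_i\rangle$, this reads
\begin{equation}\label{eq:ritz}
\sum_{i=1}^n\alpha_i^{2q}(r-\alpha_i)\,x_i^2\ge0\qquad\text{for all }x\in\range(S).
\end{equation}
Our lower bounds use nothing else about the algorithm.
In particular, they still hold if $Y$ is rank deficient and a QR routine adds further columns to $Q$.

\subsection{Positive semidefinite matrices}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every p.s.d.\ matrix $A$ with $\lambda_1>0$, every $q\ge1$ and every $1\le d\le n$, the output $\hat u$ of $\RSVD(A,q,d)$ satisfies
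\[
R(\hat u)\ge\Big(\frac d{3n}\Big)^{\frac1{2q+1}}
\]
with probability at least $1-(\sqrt e/2)^d\ge1-e^{-d/6}$.
\end{theorem}

\begin{proof}
The function $t\mapsto t^{2q+1}$ is convex on $[0,\infty)$, so at $r\ge0$ it lies above its tangent at $\alpha_i\ge0$:
\[
r^{2q+1}\ge\alpha_i^{2q+1}+(2q+1)\,\alpha_i^{2q}(r-\alpha_i).
\]
Take $x=Pu_1$, multiply by $x_i^2$, and sum over $i$. By \eqref{eq:ritz},
\[
r^{2q+1}\|x\|^2\ge\sum_{i=1}^n\alpha_i^{2q+1}x_i^2\ge x_1^2 .
\]
Since $x_1=\langle Pu_1,u_1\rangle=\|x\|^2$, it follows (trivially so if $x=0$) that
\begin{equation}\label{eq:key}
R(\hat u)^{2q+1}\ge\|Pu_1\|^2 .
\end{equation}
By Lemma~\ref{lem:stretch}, the right-hand side exceeds $d/(3n)$ with probability at least $1-(\sqrt e/2)^d$.
Finally, $\ln2-\frac12>\frac16$.
\end{proof}

The constant $1/3$ is absolute and sits inside the root, so this is the full statement of \citet[Theorem~1]{tzeng2022}.
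In particular, it gives the additive bound $R(\hat u)\ge1-\ln(3n/d)/(2q+1)$.
The proof applies unchanged to any $S$ whose range is a uniformly distributed $d$-dimensional subspace.

\begin{remark}
Any failure probability $\delta\in(0,1)$ can be reached by stretching further.
In Lemma~\ref{lem:stretch}, use the map $I+(k-1)P$ with $k=\sqrt e\,\delta^{-1/d}$, and the threshold $d/(k^2n)$.
The image of $\mathcal K$ lies in the same ball as before, so $k^dp\le e^{d/2}$.
Thus $R(\hat u)^{2q+1}\ge\delta^{2/d}\,d/(en)$ with probability at least $1-\delta$.
\end{remark}

The next two results are explicit versions of Theorems~2 and~3 of \citet{tzeng2022}.
The first uses their example to show that Theorem~\ref{thm:main} is sharp up to a constant factor.

\begin{theorem}\label{thm:tight}
Let $\alpha=(d/n)^{1/(2q+1)}$ and $A=\diag(1,\alpha,\dots,\alpha)$.
The output of $\RSVD(A,q,d)$ satisfies $R(\hat u)\le3\alpha$ with probability at least $1-(2/e)^{d/2}$.
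\end{theorem}

The proof, in Appendix~\ref{app:psd}, shrinks the subspace instead of stretching it.
The second result removes the dependence on $n$ when the eigenvalues decay.

\begin{theorem}\label{thm:decay}
Let $A$ be p.s.d.\ with $\lambda_1>0$.
Suppose that $C\ge1$ and $i_0\in\{1,\dots,n\}$ are such that $\alpha_i\le C\,i^{-1/q}$ for all $i>i_0$.
The output of $\RSVD(A,q,d)$ satisfies
\[
R(\hat u)\ge\frac1{5C}\Big(\frac d{d+i_0}\Big)^{\frac1{2q+1}}
\]
with probability at least $1-(\sqrt e/2)^d$.
\end{theorem}

The proof, also in Appendix~\ref{app:psd}, doubles $d$ directions and shrinks each of the others by an amount that depends on its eigenvalue.

\begin{remark}
\citet{tzeng2022} assume $\alpha_i\le C\,i^{-\gamma}$ for $i\ge i_0$ with some $\gamma>1/q$, and absorb $C$ into the asymptotic notation.
Their hypothesis implies ours, with $\max\{C,1\}$ in place of $C$.
\end{remark}

\section{CONCLUSION}

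We have shown that the multiplicative guarantee for \RSVD{} on positive semidefinite matrices follows from a tangent line and a comparison of two volumes.
The constants are explicit and hold for all $q$, $d$ and $n$.

We have not treated the extensions of \citet{tzeng2022} to indefinite matrices and to Bernoulli starting vectors.
Our tangent inequality uses nonnegative eigenvalues and our volume argument uses orthogonal invariance, so equally short proofs in those settings would need a further idea.

\appendix

\section{Proofs of the supplementary bounds for \RSVD}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Volume comparison for a general ellipsoid}

We first state the idea of Lemma~\ref{lem:stretch} for an arbitrary stretch.
The resulting inequality is the usual Chernoff bound for a Gaussian quadratic form, obtained here without evaluating an integral.

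\begin{lemma}\label{lem:ellipsoid}
If $z$ is a standard Gaussian vector in $\mathbb R^N$ and $M$ is a fixed symmetric positive definite matrix, then
\[
\mathbb P\big[z^TMz\le z^Tz\big]\le(\det M)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The event depends only on the direction of $z$, so we may instead draw $z$ uniformly from the unit ball.
The event then forces $z$ into the ellipsoid $\{z:z^TMz\le1\}$, whose volume is $(\det M)^{-1/2}$ times that of the ball.
\end{proof}

\subsection{\RSVD{} with flat and decaying spectra}\label{app:psd}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We may assume $d<n$, since otherwise $\alpha=1$ and the claim is trivial.
Write $\hat u=A^qx$ with $x\in\range(S)$.
We have $A\preceq\alpha I+u_1u_1^T$, $\|\hat u\|\ge\alpha^q\|x\|$, and $\langle\hat u,u_1\rangle=\langle x,u_1\rangle=\langle x,Pu_1\rangle$. Hence
\[
R(\hat u)\le\alpha+\frac{\langle\hat u,u_1\rangle^2}{\|\hat u\|^2}\le\alpha+\alpha^{-2q}\|Pu_1\|^2 .
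\]
This is at most $3\alpha$ unless $\|Pu_1\|^2\ge2\alpha^{2q+1}=2d/n$.

By orthogonal invariance, the latter event has the same probability as $\|Pz\|^2\ge(2d/n)\|z\|^2$, where $z$ is a standard Gaussian vector independent of $S$.
Given $S$ of rank $d$, this is the event $z^TMz\le z^Tz$ for
\[
M=\frac{I-P/2}{1-d/n},\qquad\text{and}\qquad\det M=2^{-d}(1-d/n)^{-n}\ge(e/2)^d .
\]
Lemma~\ref{lem:ellipsoid} bounds its probability by $(2/e)^{d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Let $\rho$ be the claimed lower bound, so that $\rho\le C\rho\le1/5$. For $i\ge2$ define
\[
w_i=\alpha_i^{2q}\max\{\rho-\alpha_i,0\}\le\min\{\rho^{2q+1},\rho\,\alpha_i^{2q}\}.
\]
We bound the terms with $i\le i_0$ by $\rho^{2q+1}$, and compare the others with the integral of a nonincreasing function, which we split at $s=(C/\rho)^q$:
\begin{equation}\label{eq:weights}
\begin{aligned}
\sum_{i=2}^nw_i
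&\le i_0\rho^{2q+1}+\int_0^\infty\min\{\rho^{2q+1},\rho\,C^{2q}s^{-2}\}\,ds\\
&=i_0\rho^{2q+1}+2\rho\,(C\rho)^q
\le\frac d{125}+\frac2{25}\le\frac d8 .
\end{aligned}
\end{equation}

Put $g=S^Tu_1$, which is almost surely nonzero, and $x=Sg/\|g\|\in\range(S)$.
Then $x_i=\langle S^Tu_i,g/\|g\|\rangle$, and in particular $x_1=\|g\|$.
The vectors $S^Tu_1,\dots,S^Tu_n$ are independent standard Gaussian vectors in $\mathbb R^d$.
So, conditionally on $g$, the numbers $x_2,\dots,x_n$ are independent $\mathcal N(0,1)$ variables.
Therefore $z=(g,x_2,\dots,x_n)$ is a standard Gaussian vector in $\mathbb R^{d+n-1}$.

Suppose $R(\hat u)\le\rho$.
Then \eqref{eq:ritz} holds with $\rho$ in place of $r$, and gives
\[
\tfrac34\|g\|^2\le(1-\rho)\|g\|^2\le\sum_{i=2}^nw_ix_i^2 .
\]
Thus $z^TMz\le z^Tz$ for $M=\diag(4I_d,\,1-4w_2,\dots,1-4w_n)$.
We have $0\le4w_i\le4/125$, and $1-t\ge e^{-2t}$ for $t\in[0,\frac12]$.
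So $M$ is positive definite and, by \eqref{eq:weights},
\[
\det M\ge4^d\exp\Big(-8\sum_{i=2}^nw_i\Big)\ge(4/e)^d .
\]
Lemma~\ref{lem:ellipsoid} now yields $\mathbb P[R(\hat u)\le\rho]\le(\sqrt e/2)^d$.
\end{proof}

\end{document}
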